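# A short convergence proof for interior proximal methods in convex second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Pan and Chen for interior proximal methods over second-order cones. We assume, as they do, a solvable and strictly feasible problem, summability conditions on the errors, and either a unique solution or their boundary conditions on the proximal distance. We also assume that the step sizes have a divergent sum; their statement omits this condition and is false without it. The key step applies their spectral condition to midpoints and then uses the parallelogram law. Under the boundary conditions, convergence then follows from one telescoped inequality, with no rate estimate, no auxiliary lemmas on real sequences, and no restriction on the shape of the solution set. Their theorems on objective values and central paths are also proved directly.

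*Keywords:* Convex second-order cone optimization; Interior proximal methods; Proximal distances; Convergence; Central path

## 1. Introduction

This paper concerns the problem

$$\inf\{f(x)\mid x\in\mathcal V\cap\mathcal K\},\qquad \mathcal V:=\{x\in\mathbb R^n\mid Ax=b\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (lsc), and

$$\mathcal K:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid x_1\ge\|x_2\|\}$$

is the second-order cone (SOC). We write $f_*$ for the optimal value and $X_*$ for the solution set. An interior proximal method obtains $x^k$ by minimizing $\lambda_kf+H(\cdot,x^{k-1})$ over $\mathcal V$, where the distance-like function $H$ keeps the iterates inside the cone.

Pan and Chen [1], building on Auslender and Teboulle [2], analyzed this method for two families of distances. Their main result [1, Theorem 3.2] gives convergence of $\{x^k\}$ to a solution in three cases:

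- The solution is unique.
- The distance controls spectral values, and distinct solutions have distinct pairs of spectral values.
- The distance belongs to a subclass that is required to control the points themselves.

In the second case their argument can identify a limit point only among solutions, so it must first show that *every* limit point is optimal. This is the end of a chain [1, Theorem 3.1] that runs through a rate estimate, the lower limit of the objective values, and the convergence of those values. Two lemmas on real sequences are imported from [2] along the way.

Our proof needs only *one* optimal limit point. Replacing $y$ by the midpoint of $y$ and $z$ does not increase its proximal distance to $z$. A distance that controls spectral values therefore controls the norms of both $y$ and this midpoint, and by the parallelogram law it controls $\|y-z\|$. The second and third cases become a single case, the hypothesis on the spectral values of solutions disappears, and the chain above is bypassed. We also give a brief proof of [1, Theorem 3.1], which settles the first case. Our Theorems 3.1 and 3.2 are numbered to match [1], and their proofs quote no result from [1] or [2].

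The statements in [1] need one correction. The condition $\sum_k\lambda_k=\infty$ is printed in Theorem 3.1(b) there, but not in Theorem 3.1(c), (d) or Theorem 3.2. Example 4.1 shows that these assertions fail without it, whatever the distance.

Several ingredients come from earlier work. The one-step inequality and the rate estimate go back to Güler [3] and Chen and Teboulle [4]; see Kiwiel [5] and Yang and Toh [6] for inexact versions. For exact Bregman steps the rate also has a short Lyapunov proof (see Yoon et al. [7]), and we claim no gain over it for that estimate. Arguing from a single optimal limit point is the classical quasi-Fejér technique, used for example by Correa and Lemaréchal [8]. For Bregman distances, the midpoint inequality is a case of the restricted triangle inequality of Solodov and Svaiter [9], who showed that the convergence consistency axiom for Bregman functions is redundant. Pauwels [10] studies the related boundary conditions. The parallelogram step is the usual uniform convexity argument. What appears to be new is the combination of the midpoint inequality with the spectral condition, which works from the axioms of [1] alone and needs no Bregman kernel.

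As in [1], the following assumption is in force throughout.

**(A1)** $\operatorname{dom}f\cap\mathcal V\cap\operatorname{int}\mathcal K\ne\emptyset$ and $f_*>-\infty$.

We write $g\in\partial_\epsilon f(x)$ if $f(z)\ge f(x)+\langle g,z-x\rangle-\epsilon$ for all $z$. The symbol $\nabla_1H$ denotes the gradient in the first argument, and $e:=(1,0,\dots,0)$.

## 2. Preliminaries

The spectral values of $x=(x_1,x_2)$ are $\mu_\pm(x):=x_1\pm\|x_2\|$. The convergence proof uses them only through the identity

$$\|x\|^2=\tfrac12\big(\mu_-(x)^2+\mu_+(x)^2\big).\tag{2}$$

The next two facts are standard, and we include their proofs.

**Lemma 2.1.**

(a) *The infimum of $f$ over $\mathcal V\cap\operatorname{int}\mathcal K$ equals $f_*$.*

(b) *Let $\{y^k\}\subset\mathcal V\cap\mathcal K$ and $f(y^k)\to f_*$. Then every limit point of $\{y^k\}$ lies in $X_*$. If $X_*$ is nonempty and bounded, then $\{y^k\}$ is bounded.*

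**Proof.** (a) Take $\tilde x$ in the set in (A1) and $x\in\mathcal V\cap\mathcal K\cap\operatorname{dom}f$. For $0<t<1$, the point $(1-t)x+t\tilde x$ lies in $\mathcal V\cap\operatorname{int}\mathcal K$ and has value at most $(1-t)f(x)+tf(\tilde x)$. Let $t\downarrow0$.

(b) The first claim holds because $f$ is lsc. For the second, fix $z\in X_*$ and an open ball centered at $z$ that contains $X_*$. The feasible part of its boundary is compact and misses $X_*$, so $f\ge f_*+\delta$ there for some $\delta>0$. By convexity along segments from $z$, this bound holds at every feasible point outside the ball. Hence $y^k$ lies in the ball for all large $k$. $\square$

## 3. Interior proximal methods

We begin by recalling the setting of [1].

**Definition 3.1.** A function $H:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is a *proximal distance* if:

- **(P1)** $\operatorname{dom}H=\mathcal C_1\times\mathcal C_2$, where $\operatorname{int}\mathcal K\subseteq\mathcal C_i\subseteq\mathcal K$ for $i=1,2$.
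- **(P2)** For $y\in\operatorname{int}\mathcal K$, the function $H(\cdot,y)$ is continuous and strictly convex on $\mathcal C_1$, and its gradient has domain $\operatorname{int}\mathcal K$ and is continuous there.
- **(P3)** $H\ge0$, and $H(y,y)=0$ for $y\in\operatorname{int}\mathcal K$.
- **(P4)** For $y\in\mathcal C_2$, the function $H(\cdot,y)$ has bounded sublevel sets.

**Interior Proximal Algorithm (IPA).** Start from $x^0\in\mathcal V\cap\operatorname{int}\mathcal K$. For $k\ge1$, given $\lambda_k>0$ and $\epsilon_k\ge0$, take $x^k\in\mathcal V\cap\operatorname{int}\mathcal K$ with

$$x^k=\operatorname{argmin}\{\lambda_kf(x)+H(x,x^{k-1})\mid x\in\mathcal V\},\tag{3}$$

$$\lambda_kg^k+\nabla_1H(x^k,x^{k-1})\in\operatorname{Im}A^T\quad\text{for some }g^k\in\partial_{\epsilon_k}f(x^k).\tag{4}$$

The definition in [1] imposes both (3) and (4). We speak of the *inexact IPA* when only (4) is imposed, so results for the inexact IPA also hold for the IPA. Note that (4) makes $f(x^k)$ finite for $k\ge1$. Put $\sigma_\nu:=\sum_{k=1}^\nu\lambda_k$.

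The two families of distances in [1], indexed by $i=1,2$, differ in the order of the arguments. To treat them together, fix $i$, put $\mathcal C:=\mathcal C_i$, and for $z\in\mathcal C$ and $y\in\operatorname{int}\mathcal K$ let

$$D(z,y):=\begin{cases}H(z,y)&\text{if }i=1,\\ H(y,z)&\text{if }i=2.\end{cases}$$

Thus $0\le D<\infty$ and $D(y,y)=0$. The classes of [1] are then as follows.

The class $\mathcal F_i(\operatorname{int}\mathcal K)$ consists of the proximal distances satisfying

- **(P5)** $D(z,y)-D(z,x)\ge\langle\nabla_1H(x,y),z-x\rangle$ for all $x,y\in\operatorname{int}\mathcal K$ and $z\in\mathcal C$.

Its subclass $\mathcal F_i(\mathcal K)$ requires $\mathcal C=\mathcal K$ and, when $i=1$, bounded sublevel sets of $H(z,\cdot)$ for each $z\in\mathcal K$. In view of (P4), for either $i$ its members satisfy

- **(P6)** For each $z\in\mathcal K$, the function $D(z,\cdot)$ has bounded sublevel sets.

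The class $\widehat{\mathcal F}_i(\mathcal K)$ consists of those $H\in\mathcal F_i(\mathcal K)$ such that, for all $z\in\mathcal K$ and all bounded $\{y^k\}\subset\operatorname{int}\mathcal K$,

- **(P7)** $y^k\to z$ implies $D(z,y^k)\to0$;
- **(P8)** $D(z,y^k)\to0$ implies $\mu_\pm(y^k)\to\mu_\pm(z)$.

Finally, $\bar{\mathcal F}_2(\mathcal K)$ consists of those $H\in\widehat{\mathcal F}_2(\mathcal K)$ such that, for the same $z$ and $\{y^k\}$,

- **(P9)** $D(z,y^k)\to0$ implies $y^k\to z$.

The following lemma is the key step.

**Lemma 3.1.** *Let $H\in\mathcal F_i(\mathcal K)$ with $i\in\{1,2\}$. Then (P8) implies (P9).*

**Proof.** Let $\{y^k\}\subset\operatorname{int}\mathcal K$ be bounded with $D(z,y^k)\to0$. The midpoints $w^k:=(y^k+z)/2$ form a bounded sequence in $\operatorname{int}\mathcal K$. Since $z-w^k=w^k-y^k$, property (P5) and the convexity of $H(\cdot,y^k)$ give

$$D(z,y^k)-D(z,w^k)\ge\langle\nabla_1H(w^k,y^k),w^k-y^k\rangle\ge H(w^k,y^k)-H(y^k,y^k)\ge0.$$

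Hence $D(z,w^k)\to0$ as well. By (P8) and (2), both $\|y^k\|$ and $\|w^k\|$ tend to $\|z\|$. Therefore

$$\|y^k-z\|^2=2\|y^k\|^2+2\|z\|^2-4\|w^k\|^2\to0.\qquad\square$$

The algorithm enters the analysis through a single inequality.

**Lemma 3.2.** *Let $\{x^k\}$ be generated by the inexact IPA with $H\in\mathcal F_i(\operatorname{int}\mathcal K)$. Then, for $k\ge1$ and $z\in\mathcal V\cap\mathcal C$,*

$$\lambda_k\big(f(x^k)-f(z)-\epsilon_k\big)\le D(z,x^{k-1})-D(z,x^k).\tag{5}$$

*If (3) also holds, then (5) is true with $\epsilon_k$ replaced by $0$.*

**Proof.** We may assume $f(z)<\infty$. Since $A(z-x^k)=0$, condition (4) gives

$$\lambda_k\big(f(x^k)-f(z)-\epsilon_k\big)\le-\lambda_k\langle g^k,z-x^k\rangle=\langle\nabla_1H(x^k,x^{k-1}),z-x^k\rangle,$$

and (P5) yields (5). If (3) holds, compare $x^k$ with $x_t:=x^k+t(z-x^k)$ for $0<t<1$. By convexity of $f$,

$$t\lambda_k\big(f(x^k)-f(z)\big)\le H(x_t,x^{k-1})-H(x^k,x^{k-1}).$$

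Divide by $t$, let $t\downarrow0$, and apply (P5). $\square$

Summing (5) gives, for $z\in X_*\cap\mathcal C$ and $0\le l<\nu$,

$$D(z,x^\nu)+\sum_{k=l+1}^{\nu}\lambda_k\big(f(x^k)-f_*\big)\le D(z,x^l)+\sum_{k>l}\lambda_k\epsilon_k.\tag{6}$$

Every term on the left is nonnegative.

**Theorem 3.1.** *Let $\{x^k\}$ be generated by the IPA with $H\in\mathcal F_i(\operatorname{int}\mathcal K)$, $i\in\{1,2\}$. In (b)–(d), assume $\sigma_\nu\to\infty$.*

(a) *For all $z\in\mathcal V\cap\mathcal C$ and $\nu\ge1$,*
$$f(x^\nu)-f(z)\le\sigma_\nu^{-1}D(z,x^0)+\sigma_\nu^{-1}\sum_{k=1}^\nu\sigma_k\epsilon_k.$$

(b) *If $\epsilon_k\to0$, then $\liminf_k f(x^k)=f_*$.*

(c) *If $\sum_k\epsilon_k<\infty$, then $f(x^k)\to f_*$.*

(d) *If $X_*\ne\emptyset$, then $\{x^k\}$ is bounded and its limit points lie in $X_*$ under either of these conditions:*

- (d1) *$X_*$ is bounded and $\sum_k\epsilon_k<\infty$;*
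- (d2) *$H\in\mathcal F_i(\mathcal K)$ and $\sum_k\lambda_k\epsilon_k<\infty$.*

*The same statements hold for the inexact IPA, with $\sum_k\epsilon_k<\infty$ added to (d2).*

**Proof.** Taking $z=x^{k-1}$ in (5) gives $f(x^k)\le f(x^{k-1})+\epsilon_k$. Hence

$$f(x^\nu)\le f(x^k)+\sum_{j=k+1}^\nu\epsilon_j\qquad(1\le k\le\nu).\tag{7}$$

(a) Assume $f(z)<\infty$. Inserting (7) into (5) gives

$$\lambda_k\big(f(x^\nu)-f(z)\big)\le D(z,x^{k-1})-D(z,x^k)+\lambda_k\sum_{j=k}^\nu\epsilon_j.$$

Sum over $k=1,\dots,\nu$. The distances telescope, and $\epsilon_j$ receives the coefficient $\sigma_j$.

(b) Otherwise Lemma 2.1(a) provides $z\in\mathcal V\cap\operatorname{int}\mathcal K$ and $\delta>0$ with $f(x^k)-f(z)-\epsilon_k\ge\delta$ for all large $k$. By (5), the nonnegative quantity $D(z,x^k)$ then falls by at least $\delta\lambda_k$ at each such step. This contradicts $\sigma_\nu\to\infty$.

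(c) By (7), $\limsup_\nu f(x^\nu)\le f(x^k)+\sum_{j>k}\epsilon_j$ for every $k\ge1$. Take the lower limit in $k$ and use (b).

(d) Under (d1), combine (c) with Lemma 2.1(b). Under (d2), boundedness follows from (6) with $l=0$ and (P6). Moreover $f(x^k)\to f_*$. For the inexact IPA this is (c). For the IPA, (5) holds with zero errors, so the proofs of (b) and (c) apply with zero errors. Lemma 2.1(b) now places the limit points in $X_*$. $\square$

The proof of (d2) in [1] also invokes (c), so it too uses $\sum_k\epsilon_k<\infty$ if the steps are inexact. This distinction does not arise in the main theorem, to which we now turn.

**Theorem 3.2.** *Let $\{x^k\}$ be generated by the IPA or the inexact IPA with $H\in\mathcal F_i(\operatorname{int}\mathcal K)$, $i\in\{1,2\}$. Assume $X_*\neq\emptyset$ and $\sigma_\nu\to\infty$. Then $\{x^k\}$ converges to a point of $X_*$ in each of the following cases:*

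(a) *$X_*$ is a singleton and $\sum_k\epsilon_k<\infty$;*

(b) *$H\in\widehat{\mathcal F}_i(\mathcal K)$ and $\sum_k\lambda_k\epsilon_k<\infty$.*

**Proof.** (a) By Theorem 3.1(d1), the sequence is bounded and the solution is its only limit point.

(b) Apply (6) with $l=0$ and any $z\in X_*$. It shows that $\{x^k\}$ is bounded, by (P6), and that $\sum_k\lambda_k(f(x^k)-f_*)<\infty$. Since $\sum_k\lambda_k=\infty$, there is a subsequence with $f(x^{k_j})\to f_*$ and $x^{k_j}\to\bar x$ for some $\bar x$. As $f$ is lsc, $\bar x\in X_*$.

Now apply (6) with $z=\bar x$ and $l=k_j$:

$$\sup_{\nu>k_j}D(\bar x,x^\nu)\le D(\bar x,x^{k_j})+\sum_{k>k_j}\lambda_k\epsilon_k.$$

By (P7), the right side tends to $0$ as $j\to\infty$. Thus $D(\bar x,x^\nu)\to0$, and Lemma 3.1 gives $x^\nu\to\bar x$. $\square$

Part (a) gives [1, Theorem 3.2(a)]. Part (b) gives both [1, Theorem 3.2(b)], without its hypothesis on pairs of solutions, and [1, Theorem 3.2(c)], because $\bar{\mathcal F}_2(\mathcal K)\subseteq\widehat{\mathcal F}_2(\mathcal K)$. Each part uses only one of the two summability conditions assumed in [1].

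The proofs also apply to a product of SOCs, with (P8) read blockwise, since the spectral values of the blocks still determine the norm.

## 4. Proximal distances over SOCs

This section is not used in the proofs above. It records a consequence of Lemma 3.1 and justifies the condition on the step sizes.

**Proposition 4.1.** $\bar{\mathcal F}_2(\mathcal K)=\widehat{\mathcal F}_2(\mathcal K)$.

**Proof.** The two definitions differ only by (P9), which Lemma 3.1 supplies. $\square$

Example 4.11 of [1] is meant to separate (P8) from (P9), and so appears to conflict with Lemma 3.1. In the Jordan algebra notation of [1], it takes $H(y,z)=\operatorname{tr}(z\circ\ln z-z\circ\ln y+y-z)$ and

$$z=(\sqrt2,1,1),\qquad y^k=\Big(\sqrt2,\ \tfrac{(-1)^kk}{k+1},\ \tfrac{(-1)^kk}{k+1}\Big),$$

and asserts that $H(y^k,z)\to0$. For odd $k$, however, $\operatorname{tr}(z\circ\ln y^k)=2\sqrt2\ln\big(\sqrt2/(k+1)\big)$. This gives $H(y^k,z)=2\sqrt2\ln(2k+2)$, which tends to infinity, so there is no conflict.

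**Example 4.1.** Let $H$ be any proximal distance and let $n\ge2$. Take $\mathcal V=\mathbb Re$, so that $\operatorname{Im}A^T=e^\perp$, and $f(x)=\max\{x_1,\gamma\}$ with $0\le\gamma<1$. Then $f_*=\gamma$ and $X_*=\{se\mid0\le s\le\gamma\}$. Put

$$x^k:=(1+2^{-k})e,\qquad\lambda_k:=-\langle\nabla_1H(x^k,x^{k-1}),e\rangle,\qquad\epsilon_k:=0.$$

The function $s\mapsto H(se,x^{k-1})$ is strictly convex and is minimized at $s=1+2^{1-k}$, so $\lambda_k>0$. Condition (4) holds with $g^k=e$, and (3) follows by convexity. Nevertheless $x^k\to e\notin X_*$ and $f(x^k)\to1>f_*$.

For $\gamma=0$ the solution is unique, and for $\gamma>0$ distinct solutions have distinct first coordinates. Hence $\sigma_\nu\to\infty$ cannot be omitted from [1, Theorem 3.1(c), (d)] or from any part of [1, Theorem 3.2].

## 5. Central paths and interior proximal methods

For completeness we also derive the central path theorems of [1]. Part (a) below is the classical comparison argument for Tikhonov regularization. The identification of the iterates with points of the path in part (b) follows Iusem, Svaiter and da Cruz Neto [11].

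Let $H$ be a proximal distance with $\mathcal C_1=\mathcal K$. Fix $x^0\in\operatorname{int}\mathcal K$ and put $h:=H(\cdot,x^0)$. By (A1) and (P2)–(P4), for each $\tau>0$ the function $\tau f+h$ has a unique minimizer $x(\tau)$ on $\mathcal V\cap\mathcal K$. If $X_*\neq\emptyset$, then $h$ likewise has a unique minimizer $\hat x$ on $X_*$.

**Theorem 5.1.** *In this setting, assume $X_*\ne\emptyset$.*

(a) *$x(\tau)\to\hat x$ as $\tau\to\infty$.*

(b) *Suppose $f(x)=c^Tx$ and $\nabla_1H(x,y)=\nabla\psi(x)-\nabla\psi(y)$ for all $x,y\in\operatorname{int}\mathcal K$ and some differentiable $\psi$. If $\{x^k\}$ is generated by the IPA from $x^0\in\mathcal V\cap\operatorname{int}\mathcal K$ with $\epsilon_k\equiv0$ and $\sigma_k\to\infty$, then $x^k=x(\sigma_k)\to\hat x$.*

**Proof.** (a) Comparing $x(\tau)$ with $\hat x$ gives

$$0\le\tau\big(f(x(\tau))-f_*\big)\le h(\hat x)-h(x(\tau))\le h(\hat x).$$

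So $x(\tau)$ stays in the compact set $\{x\in\mathcal K\mid h(x)\le h(\hat x)\}$, and $f(x(\tau))\to f_*$. Every limit point as $\tau\to\infty$ lies both in that set and in $X_*$, and therefore equals $\hat x$.

(b) Summing (4) gives $\sigma_kc+\nabla h(x^k)\in\operatorname{Im}A^T$. By convexity, $x^k=x(\sigma_k)$, and (a) applies. $\square$

Part (a) is [1, Theorem 5.1], and part (b) contains [1, Theorem 5.2(a)]. The remaining case, [1, Theorem 5.2(b)], is degenerate. It concerns a kernel $\phi$ with $\phi''(t)\to\infty$ as $t\downarrow0$, and assumes that the Jacobian of the SOC function induced by $\phi'$ has range in $\operatorname{Im}A^T$ throughout $\operatorname{int}\mathcal K$. At $te$ this Jacobian is $\phi''(t)I$ (see [12]). Thus $\operatorname{Im}A^T=\mathbb R^n$, the set $\mathcal V$ is a single point, and the conclusion is immediate.

## 6. Conclusions

For distances in $\widehat{\mathcal F}_1(\mathcal K)$ or $\widehat{\mathcal F}_2(\mathcal K)$, the interior proximal iterates converge to a solution whenever (A1) holds, a solution exists, $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k\epsilon_k<\infty$. The proof consists of the midpoint argument and two applications of inequality (6). It still relies on the boundary condition (P7), as the proof in [1] does, and we make no claim that this condition can be removed.

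## References

[1] S. Pan, J.-S. Chen, Interior proximal methods and central paths for convex second-order cone programming, Nonlinear Analysis 73 (2010) 3083–3100.

[2] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM Journal on Optimization 16 (2006) 697–725.

[3] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM Journal on Control and Optimization 29 (1991) 403–419.

[4] G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM Journal on Optimization 3 (1993) 538–543.

[5] K.C. Kiwiel, Proximal minimization methods with generalized Bregman functions, SIAM Journal on Control and Optimization 35 (1997) 1142–1168.

[6] L. Yang, K.-C. Toh, Bregman proximal point algorithm revisited: a new inexact version and its inertial variant, arXiv:2105.10370.

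[7] T. Yoon, J.J. Suh, E.D.H. Nguyen, B. Ying, S. Ma, Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization, arXiv:2606.26077.

[8] R. Correa, C. Lemaréchal, Convergence of some algorithms for convex minimization, Mathematical Programming 62 (1993) 261–275.

[9] M.V. Solodov, B.F. Svaiter, An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions, Mathematics of Operations Research 25 (2000) 214–230.

[10] E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689.

[11] A.N. Iusem, B.F. Svaiter, J.X. da Cruz Neto, Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds, SIAM Journal on Control and Optimization 37 (1999) 566–588.

[12] M. Fukushima, Z.-Q. Luo, P. Tseng, Smoothing functions for second-order cone complementarity problems, SIAM Journal on Optimization 12 (2002) 436–460.
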